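# The Price of a Bag in Smooth Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), each training example is a bag of $q$ feature-vectors carrying the label of one undisclosed member. Gupta and Saket [2025] showed that general regressors can be learned from random bags, with a bound quadratic in $q$. We ask how many bags it takes to replace one labeled example, and answer this up to logarithmic factors for $s$-Hölder regressors on $[0,1]^d$. With exact labels the answer is $q^{\min(1,d/s)}$. Thus, when the smoothness exceeds the dimension, a whole nonparametric class can be learned from far fewer bags than there are instances in one bag. We also determine the sample complexity at every level of Gaussian label noise. For $s>d$ there is a regime, absent from ordinary regression, in which noise far below the target accuracy governs the number of bags. The upper bound is attained in polynomial time without knowledge of the feature distribution. The lower bound is information-theoretic.

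## 1 INTRODUCTION

In supervised regression each label is attached to the feature-vector that produced it. *Multiple instance regression* [Ray and Page, 2001] weakens this link. A label is attached to a *bag* of $q$ feature-vectors, and it belongs to one of them, the *primary* instance. In the random-bag model of Chauhan et al. [2024] and Gupta and Saket [2025], the feature-vectors are independent and the primary instance is chosen uniformly.

Gupta and Saket learn a general regressor $f$ by giving the bag-label to every instance, fitting least squares, and undoing the resulting shrinkage by $1/q$. This treats the $q-1$ wrong pairs as noise to be averaged away, and suggests that one labeled example should cost at least $q$ bags. However, the remaining pair lies exactly on the graph of $f$, and averaging makes no use of that. *How many bags does one labeled example really cost?*

**Our Contributions.** We answer this for Hölder classes, for every smoothness $s$, dimension $d$, bag-size $q$ and noise level, up to logarithmic factors. With exact labels, accuracy $\varepsilon$ takes

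$$\widetilde\Theta\big(q^{\min(1,\,d/s)}\,\varepsilon^{-d/s}\big)$$

bags, compared with $\widetilde\Theta(\varepsilon^{-d/s})$ labeled examples. On an interval, for instance, a labeled example costs about $q$ bags for Lipschitz functions and about $\sqrt q$ bags for functions with a bounded second derivative. Theorem 1.1 gives the algorithm and Theorem 1.2 the matching lower bound.

**Previous Related Work.** Chauhan et al. [2024] proved the first bag-to-instance generalization bounds for MIR. For classes of pseudo-dimension $r$ that are closed under shrinkage, Theorem 1.2 of Gupta and Saket [2025] states that $\widetilde O(rq^2/\varepsilon^4)$ bags give squared error $\varepsilon^2$. Hölder classes have infinite pseudo-dimension, and even substituting their effective dimension $r=\varepsilon^{-d/s}$ gives only $q^2\varepsilon^{-d/s-4}$. Levien [2026] analyzes EM iterations in a parametric MIR model. We know of no earlier minimax rates for nonparametric MIR.

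Among related models, Applebaum et al. [2026] study learning from attribution sets, and Chen et al. [2026] study learning with hidden correspondences. Durot and Mukherjee [2024] give minimax rates for monotone shuffled and unlinked regression under vanishing noise. For $q=1$ our bounds reduce, up to logarithms, to the classical rates with noise [Stone, 1982] and without it [Kohler and Krzyżak, 2013; Bauer et al., 2017].

The closest work technically is on the *connect-the-dots* problem of detecting a smooth graph among uniform clutter [Arias-Castro et al., 2006, 2010]. We take from it the idea of counting points in thin polynomial tubes. Those authors show that a Hölder graph can pass through about $N^{d/(d+s)}$ of $N$ uniform points. Equating this with $m$ for $N=mq$ predicts our threshold $m=q^{d/s}$ at constant accuracy. In MIR, however, the clutter is not uniform. Its heights are the bag-labels, so it is dependent and accumulates wherever the unknown $f$ is flat. This changes the rate, as a comparison of Theorems 1.2 and 1.3 shows.

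### 1.1 PROBLEM DEFINITION

Fix $d\in\mathbb Z^+$, $s>0$ and $\Lambda\ge1$, and let $k=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup-norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of those of order $k$. Let $\mathcal H^s$ be its unit ball on $[0,1]^d$. The feature distribution $\mathcal D$ is unknown, and has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$.

**Bag Distribution.** A bag is a tuple $B=(x_1,\dots,x_q)$ of independent samples from $\mathcal D$. Its label is

$$y=f(x_J)+\sigma\xi ,$$

where $J$ is uniform on $[q]$ and $\xi\sim N(0,1)$, independently of each other and of $B$. The case $\sigma=0$ is the bag distribution of Gupta and Saket. The learner knows $s,\Lambda,\sigma$, and its error is $\mathrm{err}_2(\mathcal D,f,\hat f)=\mathbb E_{x\sim\mathcal D}(\hat f(x)-f(x))^2$.

### 1.2 OUR RESULTS

Put $\mu=\min(1,d/s)$ and, with $0^0=1$, define

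$$\kappa(q,\tau)=\max\{\,q^{\mu},\ q\,\tau^{1-\mu},\ q\,\tau^2\,\}.\tag{1}$$

Below, $\kappa=\kappa(q,\sigma/\varepsilon)$. All constants, including the degrees of polynomial running times, depend only on $s,d,\Lambda$.

**Theorem 1.1.** *Let $q\ge1$, $\sigma\ge0$ and $\varepsilon,\delta\in(0,1/2)$. There is an algorithm which samples*

$$O\Big(\kappa\,\varepsilon^{-d/s}\log^2\frac{\kappa}{\varepsilon\delta}\Big)$$

*bags, runs in time polynomial in the size of its sample, and for every $f\in\mathcal H^s$ outputs $\hat f$ with $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $1-\delta$. If $\sigma=0$, one power of the logarithm suffices.*

The next theorem shows that this is nearly optimal, even for the weaker $\ell_2$ guarantee and a known $\mathcal D$.

**Theorem 1.2.** *There are $c,\varepsilon_0>0$ such that the following holds for all $q\ge1$, $\sigma\ge0$ and $0<\varepsilon\le\varepsilon_0$. Let $\mathcal D$ be uniform. For every learner using at most*

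$$c\,\kappa\,\varepsilon^{-d/s}/\log^2(2q)$$

*bags, there is $f\in\mathcal H^s$ on which $\mathrm{err}_2(\mathcal D,f,\hat f)>\varepsilon^2$ with probability at least $1/2$.*

The algorithm does better on targets whose labels are spread out.

**Theorem 1.3.** *Suppose $\sigma=0$ and the law of $f(x)$, $x\sim\mathcal D$, has density at most $\rho$. Then the guarantee of Theorem 1.1 holds for $f$ with $\kappa$ replaced by $1+q\rho\varepsilon$.*

**Discussion of Our Results.** Dividing by the sample complexity at $q=1$ gives the number of bags that replace one labeled example, up to logarithms.

| Label noise | $s\le d$ | $s>d$ |
|---|---|---|
| $\sigma\le\varepsilon/q$ | $q$ | $q^{d/s}$ |
| $\varepsilon/q\le\sigma\le\varepsilon$ | $q$ | $q\,(\sigma/\varepsilon)^{1-d/s}$ |
| $\sigma\ge\varepsilon$ | $q$ | $q$ |

Equivalently, for $s>d$ the best accuracy attainable from $m$ bags, when below a constant, is up to logarithms

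$$q\,m^{-s/d}+\frac qm\,\sigma^{1-d/s}+\Big(\frac{q\sigma^2}{m}\Big)^{s/(2s+d)} .$$

The middle term never dominates at $q=1$, since label precision beyond the target accuracy is of no use in ordinary regression. In MIR it helps identify the primary instance, and it keeps helping down to precision $\varepsilon/q$. By Theorem 1.3, targets with bounded label density pay nothing for bagging once $\varepsilon\le1/q$.

No bound in terms of pseudo-dimension alone can be sublinear in $q$. Consider the two functions $\pm\mathrm{sign}(x-1/2)$ with uniform features on $[0,1]$. One labeled example distinguishes them. Under either function, however, a labeled bag has $\chi^2$-divergence $1/q$ from a bag with an independent random sign, so $\Omega(q)$ bags are needed.

### 1.3 OUR TECHNIQUES

**Theorems 1.1 and 1.3.** On a small cell, the primary pairs lie in a thin tube around a polynomial. We find this tube by counting the pairs in it and subtracting a count made with independent decoy feature-vectors. Similar debiasing is used for label proportions [Busa-Fekete et al., 2023]. The search can fail, possibly on most cells, but only where $f$ takes values shared by many labels. A covering argument shows that these values form a set of small total length. Since $f$ is continuous, it varies by at most that length along any path through failed cells. We can therefore copy the estimate from the nearest successful cell, however far away it is.

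**Theorem 1.2.** An exact label can carry unlimited information, so the hard regressor must be random at every scale. We also need the labels alone to reveal nothing. We achieve both by deforming a cosine wave so that its level sets slide in mirror-image pairs, which preserves the label distribution exactly. This is analogous to the chord movements of Rogers and Shephard [1958].

The deformation is locally nondeterministic, in the spirit of Pitt [1978]. With enough noise, the second moment method [Ingster and Suslina, 2003] then bounds the information in the bags. Without noise this bound diverges because of nearby primary instances. We use a fractional moment instead, a device from the study of pinning models [Derrida et al., 2009].

## 2 PRELIMINARIES

The letters $c,C$ denote positive constants that may change between occurrences. Numbered constants are fixed. We use the following form of Bernstein's inequality [Boucheron et al., 2013].

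**Theorem 2.1.** *If $X_i\in[-1,1]$ are independent and $\sum_i\mathbb EX_i^2\le V$, then $|\sum_i(X_i-\mathbb EX_i)|\le2\sqrt{VL}+2L$ with probability at least $1-2e^{-L}$.*

We also use two standard facts about laws $P,P_0$ and an event $E$:

$$\mathrm{KL}(P\|P_0)\le\log\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^2,\qquad P(E)\log\frac1{P_0(E)}\le \mathrm{KL}(P\|P_0)+\log2 .\tag{2}$$

### 2.1 POLYNOMIALS ON A CELL

For $1/h\in\mathbb Z^+$, divide $[0,1]^d$ into closed cubes of side $h$, called *cells*. On a cell $Q$ use rescaled coordinates $z\in[0,1]^d$ and monomials $e_a=z^a$, $|a|\le k$. Write $\|\cdot\|_Q$ for the sup-norm on $Q$.

Let $\mathcal P_Q$ be the set of polynomials $p=\sum_ap_ae_a$ with all $p_a\in h^s\mathbb Z\cap[-1,1]$. Rounding the Taylor coefficients of $f\in\mathcal H^s$ toward zero gives $p_Q\in\mathcal P_Q$ with

$$\|f-p_Q\|_Q\le C_0h^s.\tag{3}$$

The multivariate Remez inequality [Brudnyi and Ganzburg, 1973] implies the following.

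**Theorem 2.2.** *For each $\eta>0$ there is $c(\eta)>0$, depending only on $\eta,k,d$, such that every polynomial $p$ of degree at most $k$ satisfies $\mathrm{vol}\{x\in Q:|p(x)|<c(\eta)\|p\|_Q\}\le\eta h^d$.*

Let $\omega(p)=\sum_{a\ne0}|p_a|$. For a small constant $c_1$, the *steep set* of $p$ is

$$R(p)=\{x\in Q:\max_j|\partial p/\partial z_j|\ge c_1\omega(p)\}.$$

**Lemma 2.3.** *We have $\mathrm{vol}\,R(p)\ge h^d/2$. For all $y\in\mathbb R$ and $\gamma>0$,*

$$\mathrm{vol}\{x\in R(p):|p(x)-y|\le\gamma\}\le\frac{Ch^d\gamma}{\omega(p)+\gamma}.$$

*Proof.* Both claims are trivial if $\omega(p)=0$. Otherwise, by equivalence of norms, some $j$ has $\|\partial p/\partial z_j\|_Q\ge c\,\omega(p)$. Theorem 2.2, applied to this derivative, gives the first claim.

On a line parallel to axis $j$, the polynomial is constant or at most $k$-to-one. The part of the line where $|\partial p/\partial z_j|\ge c_1\omega(p)$ and $|p-y|\le\gamma$ therefore has $z$-length at most $2k\gamma/(c_1\omega(p))$. Integrate over lines, sum over $j$, and combine with the trivial bound $h^d$. □

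## 3 LEARNING HÖLDER REGRESSORS

Set $\eta=1/(100\Lambda)$, let $c_2=c(\eta/\Lambda)$ be given by Theorem 2.2, and put $C_2=1+2/c_2$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and let $C_1$ be a large constant.

> **Algorithm 1: Learner for $\mathcal H^s$**
>
> **Input:** $m,h,\delta$. Put $n=mh^d$, $L=C_1\log(2m/\delta)$ and $\gamma=C_0h^s+\sigma\sqrt{2L}$.
>
> 1. Sample $2m$ bags. Keep the first $m$ as $(B_i,y_i)$. Let $B_i'$, the *decoys*, be the first $q-1$ feature-vectors of bag $m+i$. For a function $\phi$, write
> $$N(\phi)=\sum_{i\le m}\sum_{x\in B_i}\phi(x,y_i),\qquad N'(\phi)=\sum_{i\le m}\sum_{x\in B_i'}\phi(x,y_i).$$
> 2. For each cell $Q$ and $p\in\mathcal P_Q$, let $\phi_p(x,y)=\mathbf 1[x\in R(p),\ |y-p(x)|\le\gamma]$. *Accept* $p$ if
> $$N'(\phi_p)\le\eta^2n^2/L\quad\text{and}\quad N(\phi_p)-N'(\phi_p)\ge10\eta n .$$
> 3. Call $Q$ *resolved* if it has an accepted polynomial. Among these choose $\hat p_Q$ minimizing $\max_a|N(\phi_{p,a})-N'(\phi_{p,a})|$, where
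> $$\phi_{p,a}(x,y)=\mathbf 1[x\in Q]\;e_a(x)\;\mathrm{clip}\Big(\frac{y-p(x)}{C_2\gamma}\Big).$$
> 4. Output $\hat f(x)=\hat p_Q(x^*)$, where $x^*$ is a point nearest to $x$ in the union of the resolved cells and $Q\ni x^*$ is resolved. If no cell is resolved, output $\hat f\equiv y_1$.

Let $\nu$ denote the law of a bag-label.

**Lemma 3.1.** *There is $C_3\ge1$ such that, if $n\ge C_3L$, the following hold with probability at least $1-\delta$.*

*(a) $\|\hat f-f\|_\infty\le C\gamma\,(1+qL/n)$.*

*(b) If $n\ge C_3qL$, then $\|\hat f-f\|_\infty\le C\big(h^s+\sigma L\sqrt{q/n}\big)$.*

*(c) If $\nu$ has density at most $\rho$ and $n\ge C_3q\rho\gamma L$, then $\|\hat f-f\|_\infty\le C\gamma$.*

The lemma is proved in Section 3.1. We first derive the two upper bounds from it.

*Proof.* (of Theorems 1.1 and 1.3) Let $\tau=\sigma/\varepsilon$ and let $c_4$ be a small constant. The budget in Theorem 1.1 allows $m\ge C\kappa\varepsilon^{-d/s}L^2$ for any fixed $C$, with $L$ in place of $L^2$ when $\sigma=0$.

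Suppose first that $\tau\sqrt L\le c_4$. Put $b=1$ if $s\le d$, and $b=\min\{q,\,c_4/(\tau\sqrt L)\}$ otherwise, so that $1\le b\le q$. Take the largest admissible $h$ with $h^s\le c_4\varepsilon/b$. Then $\gamma\le(C_0+\sqrt2)c_4\varepsilon/b$. If $n\ge C_3qL/b$, part (a) gives error at most $2Cb\gamma\le\varepsilon$. For this it suffices that

$$m\ge C\,q\,b^{d/s-1}\varepsilon^{-d/s}L .$$

This is within budget, because $qb^{d/s-1}\le C\kappa\sqrt L$ in general and $qb^{d/s-1}=\kappa$ when $\sigma=0$.

Suppose next that $\tau\sqrt L>c_4$. Take the largest admissible $h$ with $h^s\le c_4\varepsilon$. If $n\ge Cq\tau^2L^2$ with $C$ large, then $n\ge C_3qL$, and part (b) gives error at most $\varepsilon$. This is within budget because $q\tau^2\le\kappa$.

For Theorem 1.3, take this last $h$ and $n\ge C(1+q\rho\varepsilon)L$, and apply part (c).

In every case $h^{-d}\le m$. Hence there are at most $(2m)^C$ pairs $(Q,p)$, and computing and evaluating $\hat f$ takes $\mathrm{poly}(m,q)$ arithmetic operations. □

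### 3.1 PROOF OF LEMMA 3.1

Let $x_i$ be the primary instance of $B_i$, so that $y_i=f(x_i)+\sigma\xi_i$. Put $T(\phi)=\sum_{i\le m}\phi(x_i,y_i)$.

Let $I_Q$ be the closed interval of radius $\omega(p_Q)+\gamma$ centered at the constant coefficient of $p_Q$. It contains every number within $\gamma$ of $p_Q(Q)$. By (3), it follows that

$$f(Q)\subseteq I_Q,\qquad \nu(I_Q)\ge\mathcal D(Q)\Pr[|\xi|\le\sqrt{2L}]\ge h^d/(2\Lambda).\tag{4}$$

For $p\in\mathcal P_Q$, let $A_p=\{x\in Q:|p-p_Q|(x)<c_2\|p-p_Q\|_Q\}$. Theorem 2.2 and Lemma 2.3 give $\mathcal D(A_p)\le\eta h^d$ and $\mathcal D(R(p_Q))\ge50\eta h^d$.

**The good event.** For large $C_1$ and $C_3$, the following hold simultaneously for all $i,Q,p,a$ with probability at least $1-\delta$.

- **(E1)** $|\xi_i|\le\sqrt{2L}$. Hence $|y_i-p_Q(x_i)|\le\gamma$ whenever $x_i\in Q$.
- **(E2)** There are at most $2\Lambda n$ primaries in $Q$, at least $49\eta n$ in $R(p_Q)$, and at most $2\eta n$ in $A_p$.
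- **(E3)** At most $3m\nu(I_Q)$ of the labels $y_1,\dots,y_m$ lie in $I_Q$.
- **(E4)** Both $N'(\phi_p)$ and $N(\phi_p)-T(\phi_p)$ are within $2\sqrt{V_pL}+2L$ of $V_p:=(q-1)\sum_i\mathbb E_{x\sim\mathcal D}\,\phi_p(x,y_i)$.
- **(E5)** $|(N-N'-T)(\phi_{p,a})|\le C\sqrt{qnL}$ and $|\sum_{x_i\in Q}e_a(x_i)\xi_i|\le C\sqrt{nL}$.

Indeed, (E1) is a Gaussian tail bound. So is the second part of (E5), conditionally on the $x_i$ and given (E2). In (E2), Theorem 2.1 bounds each deviation by $2\sqrt{\Lambda nL}+2L\le\eta n$. For (E3) it gives the bound $2m\nu(I_Q)+3L$, and (4) gives $3L\le m\nu(I_Q)$.

For (E4) and the first part of (E5), condition on the primaries and labels. The non-primary instances and the decoys are then independent samples from $\mathcal D$, so $N-T$ and $N'$ have the same mean. Apply Theorem 2.1 with $V=V_p$ and $V=\Lambda qn$, respectively. A union bound over at most $(2m)^C$ events completes the argument.

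We work on this event from now on. By (E4), $V_p\le2N'(\phi_p)+8L$ and $N'(\phi_p)\le2V_p+3L$. Consequently,

$$N'(\phi_p)\le\eta^2n^2/L\ \Longrightarrow\ |(N-N'-T)(\phi_p)|\le6\sqrt{N'(\phi_p)L}+16L\le7\eta n .\tag{5}$$

**Accepted polynomials are accurate.** If $p$ is accepted, (5) gives $T(\phi_p)\ge3\eta n$. By (E2), some primary counted in $T(\phi_p)$ lies outside $A_p$. At that point $|p-p_Q|\le2\gamma$, by (E1). Therefore

$$\|p-p_Q\|_Q\le2\gamma/c_2,\qquad\|p-f\|_Q\le C_2\gamma .\tag{6}$$

**Light cells are resolved.** Put $\lambda=c_3n/(qL\gamma)$ for a small constant $c_3$. Call $Q$ *light* if $\nu(I_Q)\le\lambda|I_Q|$, and *heavy* otherwise. Only labels in $I_Q$ contribute to $V_{p_Q}$. For a light cell, (E3) and Lemma 2.3 therefore give

$$V_{p_Q}\le q\cdot3m\nu(I_Q)\cdot\frac{Ch^d\gamma}{|I_Q|}\le Cc_3\frac{n^2}{L}.$$

Choose $c_3$ small and then $C_3\ge1/c_3$ large, so that $N'(\phi_{p_Q})\le\eta^2n^2/L$. By (E1) and (E2), $T(\phi_{p_Q})\ge49\eta n$. Thus (5) shows that $p_Q$ is accepted.

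Under the hypothesis of (c) we have $\lambda\ge\rho$, so every cell is light. Then (6) proves (c).

**Heavy cells have a short total range.** Let $W$ be the union of the intervals $I_Q$ over the heavy cells. A minimal subfamily with union $W$ covers each point at most twice. Summing $|I_Q|<\nu(I_Q)/\lambda$ over this subfamily gives

$$|W|\le2/\lambda .$$

Suppose $x$ lies in no resolved cell. Then the segment from $x$ to $x^*$ is covered by unresolved cells, which are heavy. By continuity and (4), $f$ maps this segment onto an interval contained in $W$. So $|f(x)-f(x^*)|\le2/\lambda$, and by (6),

$$|\hat f(x)-f(x)|\le C_2\gamma+2/\lambda .$$

The same bound holds in resolved cells, by (6). If no cell is resolved, the whole range of $f$ is an interval in $W$, and $\|y_1-f\|_\infty\le\gamma+2/\lambda$. This proves (a).

**Averaging the noise.** If $n\ge C_3qL$, then $\lambda|I_Q|\ge2\lambda\gamma\ge1$. So every cell is light and every $p_Q$ is accepted. For accepted $p$, (E1) and (6) show that clipping does not affect the primaries. By (3), (E2) and (E5),

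$$\Big|C_2\gamma\,(N-N')(\phi_{p,a})-\sum_{x_i\in Q}e_a(x_i)(p_Q-p)(x_i)\Big|\le E:=C\big(nh^s+\gamma\sqrt{qnL}\big).$$

Let $\Delta=p_Q-\hat p_Q$. Since $p_Q$ competes in Step 3, we get $|\sum_{x_i\in Q}e_a(x_i)\Delta(x_i)|\le2E$ for every $a$. The coefficients of $\Delta$ are at most $C\|\Delta\|_Q$ in absolute value, and at least $47\eta n$ primaries lie in $Q\setminus A_{\hat p_Q}$. Hence

$$47\eta n\,c_2^2\|\Delta\|_Q^2\le\sum_{x_i\in Q}\Delta(x_i)^2\le CE\|\Delta\|_Q .$$

Thus $\|\Delta\|_Q\le C(h^s+\gamma\sqrt{qL/n})$. Together with (3) and the definition of $\gamma$, this proves (b). □

## 4 PROOF OF THEOREM 1.2

Put

$$r=\max(s,d),\qquad\alpha=\frac1{4\log(2q)},\qquad\beta=r+\alpha .$$

Then $\mu=d/r$, $\alpha<1/2$, $q^{2\alpha}\le2$ and $d/\beta\ge\mu-\alpha$.

We work on the torus $\mathbb T=(\mathbb R/K\mathbb Z)^d$, of volume $M=K^d$, for an integer $K\ge20$ chosen later. Write its points as $t=(u,t')$, where $u$ is the first coordinate, and let $\bar t=(-u,t')$. Distances are in the sup-norm.

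### 4.1 THE RANDOM REGRESSOR

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is even in its first coordinate, equals $1$ on $[-\frac12,\frac12]^d$, and is supported in $(-1,1)^d$.

Let $\mathcal Z\subset\mathbb T$ consist of the $M$ points of $(\frac14,0,\dots,0)+\mathbb Z^d$. Given bits $\mathbf b\in\{\pm1\}^{\mathcal Z}$, define

$$g(t)=a_0\sum_{z\in\mathcal Z}b_z\big[\psi(8(t-z))+\psi(8(t-\bar z))\big]+a_1\alpha\sum_{\ell\ge0}2^{-\ell\beta}\sum_{z\in2^{-\ell}\mathbb Z^d/K\mathbb Z^d}\zeta_{\ell,z}\,\psi(2^\ell(t-z)).\tag{7}$$

The coefficients $\zeta_{\ell,z}$ are uniform on $[-1,1]$ and independent, except that $\zeta_{\ell,z}=\zeta_{\ell,\bar z}$. Thus $g(\bar t)=g(t)$.

By bounded overlap, the inner sum at level $\ell$ has $C^r$ norm and gradient at most $C2^{\ell r}$. Also $\alpha\sum_\ell2^{-\ell\alpha}\le C$. Hence $g$ is continuously differentiable. We can choose constants $a_0\le1/100$ and then $a_1$ so that, for all values of the coefficients,

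$$\|g\|_{C^r}\le1,\qquad|g|\le\tfrac1{10},\qquad|\partial_jg|\le\tfrac1{10}\quad(j\le d),$$

and the second term of (7) is at most $a_0/4$ in absolute value.

The map $\Phi_g(u,t')=(u+g(u,t'),\,t')$ is then a diffeomorphism of $\mathbb T$. Define $F_g$ by

$$F_g(\Phi_g(u,t'))=\cos2\pi u .$$

**Lemma 4.1.** *The following hold for every $g$ of the form (7).*

*(a) $\|F_g\|_{C^s}\le C$.*

*(b) If $x$ is uniform on $\mathbb T$, then $\Phi_g^{-1}(x)$ has density at most $2$ relative to the uniform law, and $F_g(x)$ is distributed as $\cos2\pi U$ with $U$ uniform on $[0,1]$.*

*(c) For $z=(z_1,z')\in\mathcal Z$, we have $b_zF_g\ge a_0$ on the box $X_z=\{(x^{(1)},x'):|x^{(1)}-z_1|\le a_0/4,\ |x'-z'|\le1/16\}$.*

*Proof.* (a) The map $\Phi_g^{-1}$ is $C$-Lipschitz. Differentiate its first coordinate $u(x)$ implicitly. By induction, each derivative of order $1\le j\le\lceil r\rceil-1$ is a polynomial in the derivatives of $g$ of order at most $j$, divided by a power of $1+\partial_1g\ge0.9$, all evaluated at $\Phi_g^{-1}(x)$. This bounds $\|F_g\|_{C^r}$, and $s\le r$.

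(b) The density is $1+\partial_1g$. Under $t\mapsto\bar t$, the function $\partial_1g$ is odd and every function of $\cos2\pi u$ is even. Their product therefore integrates to zero.

(c) For $x\in X_z$, the point $\Phi_g^{-1}(x)=(u,x')$ has $|u-z_1|\le3a_0/2\le1/16$. The first term of (7) equals $a_0b_z$ there, so $b_z(z_1-u)\in[a_0/2,\,3a_0/2]$. Finally, $\cos2\pi u=\sin2\pi(z_1-u)$. □

Consider $m$ bags with uniform features on $\mathbb T$, regressor $F_g$ and noise level $\tau$. Let $P_{\mathbf b}$ be their joint law, averaged over $\zeta$. Let $P_0$ be the law with the same feature and label marginals, under which all feature-vectors and labels are independent. By Lemma 4.1(b), $P_0$ does not depend on $\mathbf b$.

**Lemma 4.2.** *If $m\le c\,\alpha^2\kappa(q,\tau)M$ for a small enough constant $c$, then $\mathrm{KL}(P_{\mathbf b}\|P_0)\le M/100$ for every $\mathbf b$.*

The lemma is proved in Section 4.2.

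*Proof.* (of Theorem 1.2) Let $w=C_4\varepsilon$ with $C_4\ge1$ large, and let $K=\lfloor c\,w^{-1/s}\rfloor$. For small $\varepsilon_0$ we have $K\ge20$ and $M\ge c\,\varepsilon^{-d/s}$. By Lemma 4.1(a), the function $f(x)=wF_g(Kx)$ belongs to $\mathcal H^s$.

After rescaling, its bags are those above with $\tau=\sigma/w$. By (1), $\kappa(q,\sigma/w)\ge\kappa(q,\sigma/\varepsilon)/C_4^2$. So Lemma 4.2 applies to the number of bags in the theorem.

Draw $\mathbf b$ uniformly. Given $\hat f$, let $\hat b_z$ be the sign of its integral over $X_z/K$. These boxes are disjoint. By Lemma 4.1(c) and Cauchy–Schwarz, each wrong bit contributes at least $w^2a_0^2\,\mathrm{vol}(X_z)/M$ to $\mathrm{err}_2$. Since $\mathrm{vol}(X_z)$ is a positive constant, we can choose $C_4$ so that $\mathrm{err}_2\le\varepsilon^2$ forces at most $M/4$ wrong bits.

If the data were drawn from $P_0$ independently of $\mathbf b$, having at most $M/4$ wrong bits would have probability at most $e^{-M/8}$, by Hoeffding's inequality. By (2), its actual probability is at most

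$$\frac{M/100+\log2}{M/8}<\frac12 .$$

Some realization of $(\mathbf b,\zeta)$ therefore gives the required $f$. □

### 4.2 PROOF OF LEMMA 4.2

Fix $\mathbf b$. For a sequence $t_1,\dots,t_n\in\mathbb T$, let $\rho_i$ be the smaller of $1$ and the distance from $t_i$ to $\{t_j,\bar t_j:j<i\}$, with $\rho_1=1$. The next lemma quantifies how unpredictable $g$ remains at each new point.

**Lemma 4.3.** *If all $\rho_i>0$, then $(g(t_1),\dots,g(t_n))$ has a Lebesgue density bounded by $\prod_iC\alpha^{-1}\rho_i^{-\beta}$.*

*Proof.* Choose $\ell_i$ with $\rho_i/4<2^{-\ell_i}\le\rho_i/2$, and let $z_i$ be a level-$\ell_i$ grid point nearest to $t_i$. Let $\chi_i$ be the function that multiplies the coefficient $\zeta_{\ell_i,z_i}=\zeta_{\ell_i,\bar z_i}$ in (7).

We have $\chi_i(t_i)\ge a_1\alpha2^{-\ell_i\beta}$. The support of $\chi_i$ lies within distance $\frac32\cdot2^{-\ell_i}<\rho_i$ of $\{t_i,\bar t_i\}$, so $\chi_i(t_j)=0$ for $j<i$. Hence the $n$ chosen coefficients are distinct independent variables, and the matrix $(\chi_i(t_j))$ is triangular.

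Condition on all other coefficients. The vector is then an affine image of the uniform law on $[-1,1]^n$, under a map of determinant at least $\prod_ia_1\alpha(\rho_i/4)^\beta$. □

**Lemma 4.4.** *Let $t_1,t_2,\dots$ be independent and uniform on $\mathbb T$. Let $G:(0,1]\to(0,\infty)$ satisfy $G(1)\le1$, and put $A=2\int_{[-1,1]^d}G(|t|)\,dt$. If $Z\ge0$ and $ZA\le M/2$, then*

$$\sum_{n\ge0}\frac{Z^n}{n!}\,\mathbb E\prod_{i\le n}G(\rho_i)\le e^{2Z}.$$

*Proof.* Bound $G(\rho_i)$ by $1$ plus the sum of $G(|t_i-t^*|)$ over those $t^*\in\{t_j,\bar t_j:j<i\}$ within distance $1$ of $t_i$. Given the earlier points, this has expectation at most $1+(i-1)A/M$. By the binomial series, the sum in the lemma is at most

$$\sum_{n\ge0}\frac{Z^n}{n!}\prod_{i=0}^{n-1}\Big(1+\frac{iA}M\Big)=\Big(1-\frac{ZA}M\Big)^{-M/A}\le e^{2Z}.\qquad\square$$

We now treat three ranges of $\tau$, writing $\kappa=\kappa(q,\tau)$. The first two share a second moment calculation.

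For $\tau>0$, let $\varphi$ be the $N(0,\tau^2)$ density, and let $\nu(y)=\int_0^1\varphi(y-\cos2\pi u)\,du$ be the label density. For $a,a'\in[-1,1]$ put

$$\Gamma(a,a')=\int\frac{\varphi(y-a)\varphi(y-a')}{\nu(y)}\,dy,\qquad\mathcal K(g,\tilde g)=\mathbb E_x\,\Gamma(F_g(x),F_{\tilde g}(x)).$$

Given $g$, the likelihood ratio of one bag against $P_0$ is $\frac1q\sum_j\varphi(y-F_g(x_j))/\nu(y)$. By Lemma 4.1(b), each of the $q$ ratios has mean $1$ for every fixed $y$. The likelihood ratios for $g$ and $\tilde g$ thus have inner product $1+(\mathcal K(g,\tilde g)-1)/q$. With $g,\tilde g$ independent, (2) gives

$$\mathrm{KL}(P_{\mathbf b}\|P_0)\le\log\mathbb E_{g,\tilde g}\exp\Big(\frac mq\big(\mathcal K(g,\tilde g)-1\big)\Big).\tag{8}$$

We need two properties of $\Gamma$:

$$\int_0^1\Gamma(a,\cos2\pi u)\,du=1,\qquad\Gamma(a,a')\le\begin{cases}e^{4/\tau^2}&\text{if }\tau\ge1,\\ C/\tau&\text{if }\tau\le1.\end{cases}\tag{9}$$

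The first follows from the definition of $\nu$. For the second, Cauchy–Schwarz reduces us to $a=a'=\cos2\pi u_0$. Let $I\ni u_0$ be an interval of length $\min(1,\tau)$. Restrict the integral defining $\nu$ to $I$, and use convexity of the reciprocal. This gives

$$\Gamma(a,a)\le\frac1{|I|}\sup_{u\in I}\int\frac{\varphi(y-a)^2}{\varphi(y-\cos2\pi u)}\,dy=\frac1{|I|}\sup_{u\in I}e^{(a-\cos2\pi u)^2/\tau^2},$$

which proves (9).

**Case 1: $\tau\ge1$.** Here $\kappa=q\tau^2$. By (8) and (9), the divergence is at most $(m/q)(e^{4/\tau^2}-1)\le Cm/\kappa\le M/100$.

**Case 2: $1/q\le\tau<1$.** Here $\kappa=q\tau^{1-\mu}\le q$. Fix $\tilde g$ and substitute $x=\Phi_g(t)$. This gives $\mathcal K\le2\,\mathbb E_tH_t(g(t))$, where $t=(u,t')$ is uniform and

$$H_t(v)=\Gamma\big(\cos2\pi u,\ F_{\tilde g}(u+v,t')\big)\,\mathbf 1[|v|\le\tfrac1{10}].$$

The function $H_t$ does not depend on $g$, and $H_t\le C/\tau$. Also $\int H_t(v)\,dv\le2$. To see this, substitute $u+v=u^*+\tilde g(u^*,t')$. The Jacobian is at most $2$ and $u^*$ ranges over less than one period, so (9) applies.

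Expand $\mathcal K^n$ using independent uniform points $t_1,\dots,t_n$. Bound the factors with $\rho_i^\beta\le\tau$ by $C/\tau$. Apply Lemma 4.3 to the remaining points, whose distances $\rho_i$ can only grow when the others are deleted. We obtain

$$\mathbb E_g\,\mathcal K^n\le(C/\alpha)^n\,\mathbb E\prod_{i\le n}G(\rho_i),\qquad G(\rho)=\min(\rho^{-\beta},1/\tau).$$

For this $G$, using $\beta-d\ge\alpha$ and $\tau^{-\alpha}\le q^\alpha\le2$,

$$A\le\frac{C\,\tau^{d/\beta-1}}{\beta-d}\le\frac{C\,\tau^{\mu-1}}{\alpha}=\frac{Cq}{\alpha\kappa}.$$

Take $Z=Cm/(\alpha q)$. Then $ZA\le Cm/(\alpha^2\kappa)\le M/2$. Expanding the exponential in (8) and applying Lemma 4.4 bounds the divergence by $2Z\le M/100$.

**Case 3: $\tau<1/q$.** Here $\kappa=q^\mu$. Adding noise to the labels cannot increase the divergence, so we may assume $\tau=0$.

Write the primary of bag $i$ as $x_i=\Phi_g(t_i)$, with $t_i=(u_i,x_i')$. Its label is in one-to-one correspondence with $v_i=\mathrm{dist}(u_i,\mathbb Z)$. By Lemma 4.1(b), $v_i$ is uniform on $[0,\frac12]$ whatever $g$ is.

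For $S\subseteq[m]$, we claim that $(x_i,v_i)_{i\in S}$ has a density $\pi_S$ relative to the uniform law on $(\mathbb T\times[0,\frac12])^S$, and that almost everywhere

$$\pi_S\le\sum_{(u_i^*)_{i\in S}}\ \prod_{i\in S}C\alpha^{-1}(\rho_i^*)^{-\beta}.\tag{10}$$

Here $u_i^*$ ranges over the solutions of $\mathrm{dist}(u_i^*,\mathbb Z)=v_i$ within $1/10$ of the first coordinate of $x_i$. The distances $\rho_i^*$ are those of the sequence $((u_i^*,x_i'))_{i\in S}$, and $\pi_\emptyset=1$.

To prove (10), note that the law of $(g,(t_i)_{i\in S})$ is at most $2^{|S|}$ times the law under which the $t_i$ are independent, uniform and independent of $g$. Under the latter law, $(v_i,x_i')$ is uniform, and $u_i$ is uniform among the $2K$ solutions of $\mathrm{dist}(u,\mathbb Z)=v_i$. Given the $t_i$, the first coordinates $u_i+g(t_i)$ lie within $1/10$ of the $u_i$, and Lemma 4.3 bounds their Lebesgue density. Passing to the uniform law on the circle multiplies that density by $K^{|S|}$. The factors $2$, $1/(2K)$ and $K$ cancel, which gives (10).

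The likelihood ratio of the bags is

$$\mathcal L=q^{-m}\sum_{J\in[q]^m}\pi_{[m]}\big((x_{i,J_i},v_i)_{i\le m}\big),$$

where $x_{i,j}$ is the $j$th vector of bag $i$. Under $P_{\mathbf b}$, condition on the primaries, their indices and the labels, and average over the other instances.

Suppose $J$ picks the true primary exactly for $i\in S$. Its term then averages to $\pi_S$, evaluated at the true pairs in $S$, because the labels outside $S$ are uniform and independent of those pairs. There are at most $q^{m-|S|}$ such $J$. So the conditional mean of $\mathcal L$ is at most $\sum_Sq^{-|S|}\pi_S$.

Let $\theta=(d-\alpha)/\beta\in(c,1)$. Jensen's inequality, applied twice, and subadditivity of $a\mapsto a^\theta$ give

$$\mathrm{KL}(P_{\mathbf b}\|P_0)\le\mathbb E\log\sum_Sq^{-|S|}\pi_S\le\frac1\theta\log\sum_Sq^{-\theta|S|}\,\mathbb E\,\pi_S^\theta .\tag{11}$$

In (10), each $u_i^*$ is within $1/5$ of the true $u_i$. It is therefore either $u_i$ or the mirror image of $u_i$ in the nearest point of $\frac12\mathbb Z$. This mirror map preserves the uniform law, and the true $(t_i)_{i\in S}$ have density at most $2^{|S|}$. Using subadditivity again, for $|S|=n$ we get

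$$\mathbb E\,\pi_S^\theta\le(C/\alpha)^n\,\mathbb E\prod_{i\le n}\rho_i^{\alpha-d},$$

where the expectation on the right is over independent uniform points.

For $G(\rho)=\rho^{\alpha-d}$ we have $A\le C/\alpha$. Since $\theta\ge\mu-2\alpha$, we also have $q^{-\theta}\le2/\kappa$. There are at most $m^n/n!$ sets of size $n$. Lemma 4.4 thus applies to (11) with $Z=Cm/(\alpha\kappa)$, for which $ZA\le Cm/(\alpha^2\kappa)\le M/2$. The divergence is at most $2Z/\theta\le M/100$. □

## 5 CONCLUSIONS

We determined, up to logarithmic factors, how many random bags are needed to learn a Hölder regressor. A labeled example costs $q$ bags when $s\le d$ or when the noise exceeds the target accuracy. For smoother regressors the cost falls with the noise, down to $q^{d/s}$.

We have not determined the exact logarithmic factors, and our constants and running time grow rapidly with $s$ and $d$. Two further questions are whether the algorithm can adapt to unknown $s$ and $\sigma$, and whether a loss suited to gradient training can achieve the sublinear dependence on $q$.

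## References

L. Applebaum, R. Busa-Fekete, A. Y. Chen, C. Gentile, T. Koren, and A. Mokhtari. Statistical learning from attribution sets. arXiv:2602.06276, 2026.

E. Arias-Castro, D. L. Donoho, and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Annals of Statistics*, 34(1):326–349, 2006.

E. Arias-Castro, B. Efros, and O. Levi. Networks of polynomial pieces with application to the analysis of point clouds and images. *Journal of Approximation Theory*, 2010. arXiv:0709.0258.

B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, 160, 2017.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

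R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *NeurIPS*, 2023.

K. Chauhan, R. Saket, L. Applebaum, A. Badanidiyuru, C. Giri, and A. Raghuveer. Generalization and learnability in multiple instance regression. In *UAI*, 2024.

A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli. Fractional moment bounds and disorder relevance for pinning models. *Communications in Mathematical Physics*, 287, 2009.

C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

A. Gupta and R. Saket. Learning algorithms for multiple instance regression. In *UAI*, 2025.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

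M. Kohler and A. Krzyżak. Optimal global rates of convergence for interpolation problems with random design. *Statistics & Probability Letters*, 83, 2013.

E. Levien. EM-based iterations for multiple instance learning on a query-value model. arXiv:2607.17404, 2026.

L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 1978.

S. Ray and D. Page. Multiple instance regression. In *ICML*, pages 425–432, 2001.

C. A. Rogers and G. C. Shephard. Some extremal problems for convex bodies. *Mathematika*, 5, 1958.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
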